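# Online Linear Programming with Consistent Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Online Linear Programming (OLP) with consistent decisions: an order that fits the remaining stock may not be rejected if a worse order arriving within $w$ periods of it is accepted. Algorithms that attain logarithmic regret by updating dual prices can break this rule. We ask two questions: (1) How much regret does consistency cost? (2) How much batching removes that cost? We answer both for a known distribution with continuous rewards. Without delay, the optimal regret over $n$ orders is $\Theta(\log n+\min\{\rho,\sqrt n\})$. Here $\rho=w^{2/3}$ for a finite catalogue of products, and $\rho=w^{1/(k+1)}$ when resource consumption has $k\ge1$ continuous degrees of freedom. With $K$ batches of size $B$, the second term is multiplied by $\exp(-\Theta((B/\rho^2)^\gamma))$, where $\gamma=3$ for $k\le1$ and $\gamma=1$ for $k\ge2$. Batches of size about $\rho^2(\log\rho)^{1/\gamma}$ restore $O(\log K)$ regret, and only the last batch has to wait.

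## 1 Introduction

In OLP, a seller with limited resources receives $n$ orders in sequence and accepts or rejects each one. The standard method accepts an order when its reward exceeds the cost of its resources at a dual price. A fixed price gives $O(\sqrt n)$ regret. Adjusting the price to the remaining stock gives $O(\log n)$ regret.

Adjustment has a side effect that customers can see. In their study of OLP with batching, Xu, Glynn and Ye (2024) observe that a re-solving algorithm can accept one order and then reject the next, although the second pays more and uses less. They count it as a benefit of batching that infrequent price updates make this less common.

This paper asks what happens when such reversals are forbidden. We require that a better order never fare worse than a poorer one arriving within $w$ periods, unless it does not fit the stock. The window $w$ measures how far apart customers can compare outcomes, and $w=n-1$ forbids every reversal. To our knowledge, the best guarantee previously available under this requirement is the $O(\sqrt n)$ regret of a fixed price, and the best lower bound is the unconstrained logarithmic one.

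### 1.1 Main Contributions

We determine the cost of consistency for every window and every batch size. It depends on the dimension $k$ of the distribution of resource consumption, which plays no role in the unconstrained rates.

| Resource consumption | Optimal regret without delay | Critical batch size |
|---|---|---|
| Finite catalogue, including the multisecretary problem ($k=0$) | $\Theta(\log n+\min\{w^{2/3},\sqrt n\})$ | $w^{4/3}(\log w)^{1/3}$ |
| Products ordered in continuous quantities ($k=1$) | $\Theta(\log n+w^{1/2})$ | $w(\log w)^{1/3}$ |
| Bounded density on $\mathbb R^m$, $m\ge2$ ($k=m$) | $\Theta(\log n+w^{1/(m+1)})$ | $w^{2/(m+1)}\log w$ |

Well below the critical batch size, a polynomial cost remains even if every batch is delayed. Well above it, delaying the last batch gives $O(\log K)$ regret.

The exponents have a simple explanation. Recent decisions act as precedents, and they dictate all but a fraction $\varepsilon\approx w^{-1/(k+1)}$ of the next decisions. Dictated decisions become precedents in turn, so the acceptance boundary moves by only about $\varepsilon$ per window. The seller can therefore influence about $T\varepsilon+T^2\varepsilon/w$ of the last $T$ decisions. Demand fluctuates by $\sqrt T$, and control is lost when the two quantities are equal, at $T\approx\rho^2$.

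Two further results locate the source of the cost. Enforcing consistency in just one direction of time costs $O(\log^2n)$ for every window. If the distribution must be learned without delay, the minimax regret of the multisecretary problem rises to $\Omega(\min\{n,w^2\})$.

### 1.2 Related works

Li and Ye (2022) analyze re-solving for OLP with i.i.d. input. Bray (2024) shows that the optimal regret is $\Theta(\log n)$, extending the one-resource result of Lueker (1998). Xu, Glynn and Ye (2024) obtain $O(\log K)$ regret with $K$ batches and a matching lower bound for one resource. We use their batching model. Xie, Ma and Xin (2026) prove that regret decays exponentially in the delay when there are finitely many order types. None of these papers constrains how the decisions on different orders compare.

Meritocratic fairness in sequential decisions goes back to Joseph et al. (2016). Heidari and Krause (2018) adjust proposed decisions so that similar individuals who arrive close together are treated alike. Gupta and Kamble (2021) show that two-sided precedents can prevent learning while one-sided precedents do not. Our precedent rule and our two propositions are counterparts of these ideas. Our main cost, however, comes from inventory control and is present when there is nothing to learn.

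The closest work in revenue management is Jaillet, Podimata and Zhou (2024). With finitely many types, they bound the probability that nearby customers of the same type are treated differently, without changing the regret order of several standard algorithms. En et al. (2026) impose Lipschitz fairness on expected outcomes within a batch. Our requirement holds almost surely and crosses batch boundaries.

We borrow three techniques. Cancelling past demand noise through later price changes is the idea of Jasin (2014). Counting monotone sets on a grid is a standard entropy argument (see Dudley, 2014). Proposition 1 uses cautious markdowns, which also give $O(\log^2n)$ regret in the learning problem of Jia, Li and Ravi (2023).

Section 2 gives the assumptions. Section 3 states the algorithm and the results, and Section 4 proves the two theorems. Section 5 concludes. The appendix proves the technical lemmas and the propositions.

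## 2 Preliminaries

Order $j$ is $z_j=(r_j,a_j)$, with reward $r_j$ and resource consumption $a_j\in\mathbb R^m$. The initial stock is $b_0=nd_0$. A policy $\pi$ chooses $x_j\in\{0,1\}$ subject to $b_j=b_{j-1}-a_jx_j\ge0$. Its regret is

$$Regret_n(\pi)=\mathbb E\Big[R_n^*-\sum_jr_jx_j\Big],\qquad R_n^*=\max\Big\{\sum_jr_jx_j:\sum_ja_jx_j\le b_0,\ x\in[0,1]^n\Big\}.$$

The orders form $K\ge2$ consecutive batches of size $B=n/K$. A decision may depend on all orders up to the end of its batch and on an independent random seed. The case $B=1$ is OLP without delay.

Let $\Delta_j(p)=r_j-a_j^Tp$, and let $e$ be the all-ones vector. The first two assumptions are those of Xu, Glynn and Ye (2024).

**Assumption 1.** The orders are i.i.d. with law $\mu$. Almost surely $0\le r_1\le\bar r$ and $\underline ae\le a_1\le\bar ae$, where $\underline a>0$. All entries of $d_0$ are positive.

**Assumption 2.**

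(a) The function $d_0^Tp+\mathbb E\Delta_1(p)^+$ has a minimizer $p^*$ over $p\ge0$ whose smallest entry $\underline p$ is positive.

(b) Given $a_1$, the reward has a density $f(\cdot\mid a_1)\le\beta$.

(c) Near $p^*$, the function in (a) has a continuous, positive definite Hessian. Its value at $p^*$ is denoted by $H$.

The third assumption defines the dimension $k\in\{0,1,2,\dots\}$.

**Assumption 3.**

(a) There are coordinatewise nondecreasing maps $g_1,\dots,g_I:[0,1]^k\to\mathbb R^m$ such that $a_1$ has the law of $g_J(\xi)$, where $\xi$ has a bounded density given the random index $J$. For $k=0$, this means that $a_1$ takes $I$ values.

(b) There is a constant $C$ with $\mathbb P\{\|a_1-a\|\le\delta\}\le C\delta^k$ for all $a$ and all $\delta>0$.

(c) Almost surely, $f(\cdot\mid a_1)$ is continuous at $a_1^Tp^*$.

Parts (a) and (b) hold in each row of the table, provided the quantities in the second row have bounded densities. Our lower bound uses only (a). Our upper bound uses (b), and it uses (c) only when it delays orders.

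Throughout, $c$ and $C$ are positive constants that depend only on $\mu$ and $d_0$ and may change from line to line. We write $\Delta_j=\Delta_j(p^*)$, and $\|\cdot\|$ is the Euclidean norm.

Let $D(p)=\mathbb E[a_1\mathbf 1\{\Delta_1(p)>0\}]$. By Assumption 2, $D(p^*)=d_0$ and $D'(p^*)=-H$. Hence $D$ has a continuously differentiable local inverse $p^*(\cdot)$, which is positive and Lipschitz near $d_0$.

Also, $q=\mathbb P\{\Delta_1>0\}$ lies in $(0,1)$. Indeed, $q=0$ would give $d_0=0$, and $q=1$ would make $D$ constant on $\{p\le p^*\}$.

**Lemma 1** (Bray, 2024; see Lemma 2 of Xu, Glynn and Ye, 2024). *Under Assumptions 1 and 2, an optimal dual price $p_n^*$ of the offline problem satisfies $\mathbb E\|p_n^*-p^*\|^2\le C/n$.*

We record two standard regret estimates. Let $\Phi=d_0^Tp^*+\mathbb E\Delta_1^+$. Weak duality gives $\mathbb ER_n^*\le n\Phi$. Convexity of the dual objective gives

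$$R_n^*\ge b_0^Tp^*+\sum_j\Delta_j^++\Big(b_0-\sum_ja_j\mathbf 1\{\Delta_j>0\}\Big)^T(p_n^*-p^*).$$

By Lemma 1 and Cauchy–Schwarz, $\mathbb ER_n^*\ge n\Phi-C$. Since $\sum_jr_jx_j=\sum_j\Delta_jx_j+(b_0-b_n)^Tp^*$, every policy satisfies

$$Regret_n(\pi)\ge\mathbb E\mathcal L-C,\qquad \mathcal L=\sum_j(\Delta_j^+-\Delta_jx_j)+b_n^Tp^*.\tag{1}$$

Every term of $\mathcal L$ is nonnegative.

Our policies assign *labels* $y_j\in\{0,1\}$ and set $x_j=y_j\mathbf 1\{b_{j-1}\ge a_j\}$. An order with label 1 is called *approved*. Define the *excess* $X=\sum_ja_jy_j-b_0$. After the first approved order that does not fit, at most $\|X\|/\underline a$ further orders are approved. Therefore

$$Regret_n(\pi)\le\mathbb E\sum_j(\Delta_j^+-\Delta_jy_j)+C(1+\mathbb E\|X\|).\tag{2}$$

## 3 Online Linear Programming with Consistent Decisions

Write $(r,a)\succeq(r',a')$ if $r\ge r'$ and $a\le a'$. Fix an integer $1\le w<n$. A policy is **$w$-consistent** if, almost surely, for all $i,j$ with $|i-j|\le w$,

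$$x_i=1,\quad z_j\succeq z_i,\quad b_{j-1}\ge a_j\quad\Longrightarrow\quad x_j=1.\tag{3}$$

The third condition excuses the seller when an order does not fit. Define

$$\rho=\begin{cases}w^{2/3}&k=0,\\ w^{1/(k+1)}&k\ge1,\end{cases}\qquad \gamma=\begin{cases}3&k\le1,\\1&k\ge2,\end{cases}\qquad \bar\rho=\min\{\rho,\sqrt n\},\qquad \kappa=\frac B{\rho^2}.$$

The seller knows $\mu$, except in Proposition 2.

### 3.1 Regret Lower Bound

**Theorem 1.** *Under Assumptions 1, 2 and 3(a), every $w$-consistent policy satisfies*

$$Regret_n(\pi)\ge c\,\bar\rho\,\exp(-C\kappa^\gamma)-C.$$

The policy need not use prices. It may randomize and may delay every batch. The proof is in Section 4.1.

### 3.2 An Algorithm with Consistent Decisions

Call a labeling $y$ *consistent* if $y_j\ge y_i$ whenever $z_j\succeq z_i$ and $|i-j|\le w$. Consistent labels yield a $w$-consistent policy. Pointwise maxima and minima of consistent labelings are consistent.

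The **precedent rule** turns arbitrary proposals $\hat y_j\in\{0,1\}$ into consistent labels. With $i$ ranging over the previous $w$ orders, set

$$y_j^-=\max\{y_i:z_j\succeq z_i\},\qquad y_j^+=\min\{y_i:z_i\succeq z_j\},\qquad y_j=\max\{y_j^-,\min\{\hat y_j,y_j^+\}\}.\tag{4}$$

Here $\max\emptyset=0$ and $\min\emptyset=1$. If the earlier labels are consistent, transitivity gives $y_j^-\le y_j^+$, so the new label preserves consistency. The labels are nondecreasing functions of the proposals. We say that order $j$ is *overruled* if $y_j\ne\hat y_j$.

The algorithm moves its price gently enough that few orders are overruled. For a small constant $\eta>0$, put

$$T=\min\{n,\max\{B,\lceil\rho^2\rceil\}\},\qquad \bar t=\eta\min\{\sqrt T,(T/\rho^2)^{\gamma/2}\}.$$

Let $S$ be the largest integer with $(2^{S+1}-1)T\le n$. Divide the horizon into stages $S,S-1,\dots,0$, in that order. Stage $s<S$ has length $\ell_s=2^sT$. Stage $S$ contains the other orders, so $2^ST\le\ell_S<3\cdot2^ST$.

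Give the $i$th order of stage $s$ a weight proportional to $\min\{i,\ell_s+1-i\}$, normalized to sum to one over the stage. Write $\varphi_j$ for the weight of order $j$. These weights are at most $4/\ell_s$. They rise from zero and return to zero in steps of at most $4/\ell_s^2$.

**Algorithm 1.**

1. Set $u_S=0$.
2. For $s=S,\dots,0$:
   - For each order $j$ of stage $s$, set $p_j=p^*(d_0-\varphi_ju_s)$ and $\hat y_j=\mathbf 1\{\Delta_j(p_j)>0\}$. Compute $y_j$ by (4).
   - Set $Z_s=\sum_{j\text{ in stage }s}a_j\hat y_j-\ell_sd_0+u_s$.
   - If $s\ge1$, set $u_{s-1}=Z_s\mathbf 1\{\|Z_s\|\le2^{5s/8}\,\bar t\sqrt T\}$.
3. If $B\ge\rho^2$, stage 0 is the last batch. Hold its orders and revise their labels as in Section 4.3. All other labels are final on arrival.
4. Accept each approved order that fits, in order of arrival.

Denote this policy by $\pi_1$.

**Theorem 2.** *Under Assumptions 1, 2, 3(b) and 3(c), for a sufficiently small constant $\eta$, the policy $\pi_1$ is $w$-consistent and*

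$$Regret_n(\pi_1)\le C\log K+C\bar\rho\,\exp(-c\kappa^\gamma).$$

The term $\log K$ is necessary even without (3) when $B=1$ (Bray, 2024) or $m=1$ (Xu, Glynn and Ye, 2024, Theorem 1). Combining our theorems with Bray's $\Omega(\log n)$ bound answers the first question.

**Corollary 1.** *Under Assumptions 1–3, if $B=1$ and $n$ is large, the optimal regret among $w$-consistent policies is $\Theta(\log n+\bar\rho)$, uniformly in $w$.*

### 3.3 Selection of the Batch Size

Substituting into the two theorems answers the second question.

**Corollary 2.** *Under Assumptions 1–3, there are constants $c_1,C_1>0$ such that the following holds whenever $2\le\rho\le\sqrt n$.*

*(a) If $B\ge C_1\rho^2(\log\rho)^{1/\gamma}$, then $Regret_n(\pi_1)\le C\log K$.*

*(b) If $B\le c_1\rho^2(\log\rho)^{1/\gamma}$, then every $w$-consistent policy has regret at least $c\sqrt\rho-C$.*

Thus the number of batches alone no longer determines the regret. For example, suppose that all reversals are forbidden, so $w=n-1$. If $k\le1$, the optimal regret is $\Theta(\sqrt n)$ even with two batches, and a fixed price is optimal in order. If $k\ge2$, the optimal regret without delay is $\Theta(n^{1/(k+1)})$, and batches of size $Cn^{2/(k+1)}\log n$ make it logarithmic.

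### 3.4 One-Sided Consistency and Unknown Distribution

Condition (3) has two halves. For $i<j$, an acceptance binds the seller to accept later, better orders. For $i>j$, a rejection binds the seller to reject later, worse orders. Each half alone is cheap.

**Proposition 1.** *Under Assumptions 1 and 2, a policy without delay satisfies (3) for all pairs $i<j$ and has regret at most $C\log^2n$. Another does the same for all pairs $i>j$.*

Without (3), learning the distribution does not change the order of regret. With (3), it does.

**Proposition 2.** *There are two multisecretary instances, with $m=1$, $a_j\equiv1$ and $d_0=1/2$, that satisfy Assumptions 1–3 and have the following property. If $B=1$, any $w$-consistent policy that is not told the instance has regret at least $c\min\{n,w^2\}-C$ on one of them.*

## 4 Proofs

### 4.1 Proof of Theorem 1

An *up-set* is a set $U$ such that $z\succeq z'\in U$ implies $z\in U$. The next lemma, proved in the appendix, bounds the room that precedents leave open.

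**Lemma 2.** *Let $\nu\le\frac32\mu$ be a probability law, and draw $N$ independent points from $\nu$. Let $U,V$ be random up-sets such that $V\setminus U$ contains none of these points.*

*(a) If $k\ge1$, then $\mathbb E\nu(V\setminus U)\le CN^{-1/(k+1)}$.*

*(b) If $k=0$, then $\mathbb E\nu(V\setminus U)\le C\log(2N)/N$. If one of the two sets is fixed before sampling, the bound improves to $I/(N+1)$.*

Regret is nonnegative. The theorem is therefore trivial if $\bar\rho$ is bounded or if $\kappa>\log\rho$. Assume that $\bar\rho$ is large and $\kappa\le\log\rho$.

In this proof, let $T$ be the smallest multiple of $B$ that is at least $\bar\rho^2/4$. Then $T\le n/2$ and $T/\rho^2\le\max\{1,\kappa\}$. Put

$$t_0=n-T,\qquad N=\lfloor(w+1)/2\rfloor,\qquad Q=\sqrt{T(1+\kappa^\gamma)}.$$

If $\kappa>1$, then $\kappa\le\log T$. Hence $Q/T$ is as small as we wish when $\bar\rho$ is large.

Time $t_0$ ends a batch. All decisions up to $t_0$ are measurable with respect to the history $\mathcal F$ generated by the first $t_0$ orders and the seed.

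Let $\tau$ be the last $j\le n$ with $b_{j-1}\ge\bar ae$, or $0$ if there is none. Every order up to $\tau$ fits, and at most $\bar a/\underline a$ orders are accepted after $\tau$. On the $\mathcal F$-measurable event $\{\tau<t_0\}$, this gives $\mathbb E[\mathcal L\mid\mathcal F]\ge cT-C$. We now consider histories with $\tau\ge t_0$.

**Forced decisions.** Let block 0 consist of the $N$ orders ending at $t_0$. Cut the later orders into blocks $1,2,\dots$ of length $N$, the last possibly shorter. Orders in adjacent blocks are at most $w$ periods apart. Define the up-sets

$$\begin{aligned}U_0&=\{z:z\succeq z_i\text{ for some accepted }i\text{ in block }0\},\\ V_0&=\{z:z_i\succeq z\text{ for no rejected }i\text{ in block }0\},\\ U_s&=\{z:z\succeq z_i\text{ for some }i\text{ in block }s\text{ with }z_i\in U_{s-1}\},\\ V_s&=\{z:z_i\succeq z\text{ for no }i\text{ in block }s\text{ with }z_i\notin V_{s-1}\}.\end{aligned}$$

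By (3), $U_0\subseteq V_0$. The sets $U_s$ decrease and the sets $V_s$ increase. By induction, an order $j\le\tau$ in block $s\ge1$ is accepted if $z_j\in U_{s-1}$ and rejected if $z_j\notin V_{s-1}$.

Call an order of block $s\ge1$ *free* if it lies in $V_{s-1}\setminus U_{s-1}$, and let $F$ be the number of free orders. Then

$$x_j=\mathbf 1\{z_j\in U_0\}\quad\text{for all but at most }F\text{ of the orders }t_0<j\le\tau.\tag{5}$$

Given $\mathcal F$, the number $F$ depends on the later orders but not on the policy.

Let $\varepsilon=w^{-1/(k+1)}$. The set $V_0\setminus U_0$ contains no order of block 0. Lemma 2 gives $\mathbb E[\mu(V_0\setminus U_0);\tau\ge t_0]\le C/\rho$. By Markov's inequality, with probability at least $1/2$ either $\tau<t_0$ or $\mu(V_0\setminus U_0)\le2C/\rho$. Fix a history of the second kind. All probabilities below are conditional on it.

Suppose that the later orders are i.i.d. from some $\nu\le\frac32\mu$. The sets $U_{s-1}\setminus U_s$ and $V_s\setminus V_{s-1}$ contain no order of block $s$, while $U_{s-1}$ and $V_{s-1}$ are determined before that block. By Lemma 2, each complete block adds at most $C\varepsilon$ to the expected mass of the free region. Thus

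$$\mathbb E_\nu F\le C\Big(\frac T\rho+\frac{T^2\varepsilon}w\Big)\le CQ.\tag{6}$$

For the last inequality, write

$$\frac{T^2\varepsilon}w=\sqrt T\,\Big(\frac T{\rho^2}\Big)^{3/2}\,\frac{\rho^3\varepsilon}w.$$

The last factor equals 1 if $k\le1$. It is at most $1/\rho$ if $k\ge2$, and we also have $T/\rho^2\le\rho$.

**An extreme forced region.** Suppose that $\mu(U_0)<q/2$. The density bound gives $\mathbb E[\Delta_n^+\mathbf 1\{z_n\notin U_0\}]\ge c$. At most $F+C$ later orders outside $U_0$ are accepted, so $\mathbb E\mathcal L\ge cT-CQ$.

Suppose instead that $\mu(U_0)>(1+q)/2$. Then $\mathbb E[(-\Delta_n)^+\mathbf 1\{z_n\in U_0\}]\ge c$. According to whether $\tau\ge t_0+T/2$ or not, $\mathcal L+C(F+1)$ is at least one of

$$\sum_{t_0<j\le t_0+T/2}(-\Delta_j)^+\mathbf 1\{z_j\in U_0\},\qquad\sum_{j>t_0+T/2}\Delta_j^+.$$

Both sums have mean at least $cT$ and variance at most $CT$. Again $\mathbb E\mathcal L\ge cT-CQ$. In both cases $\mathbb E\mathcal L\ge cT$, because $Q/T$ is small.

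**The remaining case.** Now $q/2\le\mu(U_0)\le(1+q)/2$. Let $b$ be the stock of the first resource at time $t_0$, and define

$$Y=\sum_{j>t_0}a_j(1)\mathbf 1\{z_j\in U_0\},\qquad\mathcal E=\{|Y-b|\ge\bar aF+\sqrt T\}.$$

Let $\lambda=LQ/T\le1/2$, where $L$ is a large constant. Tilt the law of the later orders by

$$d\nu=\big(1\pm\lambda(\mathbf 1_{U_0}-\mu(U_0))\big)\,d\mu.$$

This shifts the mean of $Y$ by at least $T\lambda\underline a\,\mu(U_0)(1-\mu(U_0))\ge cLQ$. Choose the sign that moves the mean away from $b$.

Under $\nu$, the variance of $Y$ is at most $\bar a^2T$, and (6) holds. Chebyshev's and Markov's inequalities give $\mathbb P_\nu(\mathcal E)\ge1/2$ for large $L$.

The relative entropy of the tilted product law with respect to the original is at most $T\lambda^2$. By data processing, it is at least $\mathbb P_\nu(\mathcal E)\log(1/\mathbb P(\mathcal E))-\log2$. Hence

$$\mathbb P(\mathcal E)\ge\tfrac14\exp(-2T\lambda^2)\ge c\exp(-C\kappa^\gamma).\tag{7}$$

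On $\mathcal E$ there are two possibilities.

- If $Y<b$, then (5) leaves at least $\sqrt T-C$ units of the first resource unused. So $\mathcal L\ge c\sqrt T-C$.
- If $Y>b$, then by (5) the orders up to $\tau$ contribute at most $b+\bar aF$ to $Y$. So $n-\tau\ge\sqrt T/\bar a$. Hence $\mathcal L\ge Y'-C$, where $Y'$ is the sum of $\Delta_j^+$ over the last $\lfloor\sqrt T/\bar a\rfloor$ orders.

We have $\mathbb EY'\ge c\sqrt T$ and

$$\mathbb E\big(\tfrac12\mathbb EY'-Y'\big)^+\le\frac{\operatorname{Var}Y'}{2\mathbb EY'}\le C.$$

It follows that $\mathbb E\mathcal L\ge c\sqrt T\,\mathbb P(\mathcal E)-C$.

We have shown that, on histories of total probability at least $1/2$, the conditional mean of $\mathcal L$ is at least $c\sqrt T\exp(-C\kappa^\gamma)-C$. Since $\mathcal L\ge0$ and $\sqrt T\ge\bar\rho/2$, inequality (1) completes the proof. ∎

### 4.2 Proof of Theorem 2

Write proposals in the form $\hat y_j=\mathbf 1\{\Delta_j>\theta_j(a_j)\}$. The *surcharge* $\theta_j$ is a function on $[\underline a,\bar a]^m$ determined by the orders before $j$. In Algorithm 1, $\theta_j(a)=a^T(p_j-p^*)$.

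Let $\bar\theta_j=\max_{i\le j}\sup_a|\theta_i(a)|$. Since $z_j\succeq z_i$ implies $\Delta_j\ge\Delta_i$, induction in (4) gives

$$y_j=\mathbf 1\{\Delta_j>0\}\quad\text{whenever }|\Delta_j|>\bar\theta_j.\tag{8}$$

An overruled order can overrule later ones. The next lemma, proved in the appendix, shows that these cascades stay small when the surcharge moves slowly.

**Lemma 3.** *There are constants $c_0,C_0>0$ with the following property. Suppose that each $\theta_j$ is $(\underline p/2)$-Lipschitz for the $\ell_1$ norm. Suppose also that deterministic numbers $0<\sigma_1\le\dots\le\sigma_n$ satisfy $w\sigma_n^{k+1}\le c_0$ and*

$$\sup_a|\theta_j(a)-\theta_i(a)|\le\sigma_j\qquad(j-w\le i<j).$$

*Put $\Lambda=C_0w\sum_j\sigma_j^{k+2}$. Then the number $W$ of overruled orders satisfies $W\le\Lambda+M$ for a random variable $M$ with $\mathbb EM^2\le\Lambda$.*

If $\lceil\rho^2\rceil\ge n$, the algorithm uses $p^*$ throughout and overrules nothing. Then (2) gives regret $C\sqrt n$. This suffices, because $\kappa\le1$ and $\bar\rho\ge\sqrt{n/2}$. From now on $\lceil\rho^2\rceil<n$, so $T\ge\rho^2$, $\bar t\ge\eta$ and $\bar\rho=\rho$.

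**Demand noise.** Given the earlier stages, the vectors $a_j\hat y_j$ of stage $s$ are independent and have means $d_0-\varphi_ju_s$. Hence $Z_s$ is conditionally centered, and Hoeffding's inequality gives

$$\mathbb P\{\|Z_s\|>t\sqrt{2^sT}\}\le C\exp(-ct^2).\tag{9}$$

Define $\zeta=\max_{0\le s\le S}\|Z_s\|/(2^{5s/8}\sqrt T)$. A union bound gives $\mathbb P\{\zeta>t\}\le C\exp(-ct^2)$.

Before any revision, the excess is

$$X=Z_0+\sum_{s\ge1}(Z_s-u_{s-1})+\sum_ja_j(y_j-\hat y_j).\tag{10}$$

**Loss from the labels.** For $j$ in stage $s$, (9) implies

$$\mathbb E\bar\theta_j^2\le C\sum_{s'\ge s}\frac{\mathbb E\|u_{s'}\|^2}{\ell_{s'}^2}\le\frac C{2^sT}.$$

The variable $\bar\theta_j$ is independent of $z_j$. By (8) and the density bound,

$$\mathbb E\sum_j(\Delta_j^+-\Delta_jy_j)\le2\beta\sum_j\mathbb E\bar\theta_j^2\le C(S+1)\le C\log K.\tag{11}$$

**Overruled orders.** For $\eta\le t\le\bar t$, a *level-$t$ run* consists of Steps 1 and 2 with $t$ in place of $\bar t$. On $\{\zeta\le t\}$, its prices equal those of the algorithm, by induction over the stages.

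We also allow such a run to add the surcharge

$$\pm At\sqrt T\,\varphi_j\psi_i(a)\tag{12}$$

during stage 0. The constant $A\ge1$ and the Lipschitz functions $\psi_1,\dots,\psi_m$, with values in $[0,1]$, are chosen in Section 4.3 independently of $\eta$. The constants in this paragraph depend on neither $A$ nor $\eta$.

In stage $s$, the supremum norm and the Lipschitz constant of the surcharge are at most

$$CAtT^{-1/2}2^{-3s/8}\le CA\eta.\tag{13}$$

The same bound holds for $\|\varphi_ju_s\|$, so the prices are well defined for small $\eta$. The surcharge changes by at most $CAtT^{-3/2}2^{-11s/8}$ per period, including at the start of the stage. We may therefore take

$$\sigma_j=CAtT^{-1/2}2^{-3s/8}\min\Big\{1,\frac w{2^sT}\Big\}\qquad(j\text{ in stage }s).$$

These numbers are nondecreasing in $j$. The definition of $\bar t$ gives $\sigma_n\le CA\eta w/\rho^3$ if $k\le1$, and $\sigma_n\le CA\eta/\rho$ if $k\ge2$. In every case, $\sigma_n\le CA\eta\,w^{-1/(k+1)}$.

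In stage $s$ we have $\sigma_j/\sigma_n\le2^{-3s/8}$. If $k=0$, then $T\ge w$ and this ratio equals $2^{-11s/8}$. In both cases the sum over stages is geometric, so

$$w\sum_j\sigma_j^{k+2}\le CwT\sigma_n^{k+2}\le(CA\eta)^{k+1}\,CAt\sqrt T.$$

For small $\eta$, Lemma 3 applies with $\Lambda\le t\sqrt T/2$. Chebyshev's inequality and the bound $(M-v)^+\le M^2/(4v)$ show that every level-$t$ run satisfies

$$\mathbb P\{W>t\sqrt T\}\le\frac C{t\sqrt T},\qquad\mathbb E(W-t\sqrt T)^+\le1.\tag{14}$$

**The excess.** By (9) and $\bar t\ge\eta$,

$$\sum_{s\ge0}\mathbb E\big[\|Z_s\|;\ \|Z_s\|>2^{5s/8}\bar t\sqrt T\big]\le C\sqrt T\sum_{s\ge0}2^{s/2}\exp(-c\bar t^{\,2}2^{s/4})\le C\sqrt T\exp(-c\bar t^{\,2}).$$

Together with (10) and (14), this gives a random variable $\Xi\ge0$ with

$$\|X\|\le C\bar t\sqrt T+\Xi,\qquad\mathbb E\Xi\le C+C\sqrt T\exp(-c\bar t^{\,2}).\tag{15}$$

If $B<\rho^2$, then $T\le2\rho^2$ and $\bar t\le C$. Thus $\mathbb E\|X\|\le C\rho$, and the theorem follows from (2) and (11). The next subsection treats $B\ge\rho^2$.

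### 4.3 Revising the Last Batch

Now $T=B$. We reduce the excess to a constant by changing one label at a time, keeping the labels consistent throughout.

**Directions.** By Assumption 3(c) and dominated convergence,

$$H=\mathbb E[f(a_1^Tp^*\mid a_1)\,a_1a_1^T].$$

Since $H$ is positive definite, the support of the measure $f(a^Tp^*\mid a)\,\mathbb P\{a_1\in da\}$ contains a basis $\alpha_1,\dots,\alpha_m$. Let $G$ be the matrix that maps $\alpha_i$ to the unit vector $e_i$.

Choose disjoint closed balls $\mathcal B_i$ centered at $\alpha_i$ on which $\|Ga-e_i\|_1\le1/2$. Let $\psi_i$ be a Lipschitz function with values in $[0,1]$ that equals 1 near $\alpha_i$ and vanishes outside $\mathcal B_i$. By Assumption 3(c), there are $\delta_0>0$ and sets $\mathcal A_i\subseteq\{\psi_i=1\}$ of positive probability such that

$$f(r\mid a)\ge\delta_0\qquad\text{for }a\in\mathcal A_i,\ |r-a^Tp^*|\le\delta_0.$$

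Fix $h\in(0,\delta_0]$ so small that each $3h\psi_i$ is $\underline p$-Lipschitz for the $\ell_1$ norm, and the balls are more than $2h/\underline p$ apart in that norm. After choosing $A$ below, we take $\eta$ small enough that (13) is at most $h$.

**Trial labelings.** The *levels* are those numbers $\bar t,\bar t/2,\bar t/4,\dots$ that are at least $\eta$. For each level $t$, each $i$ and each sign, recompute the last batch with (12) added to the algorithm's surcharge. This gives $2m$ consistent trial labelings per level. They all agree with $y$ before the last batch.

Call level $t$ *good* if the following hold.

1. $\zeta\le t$.
2. The original run and each trial at level $t$ overrule at most $t\sqrt T$ orders.
3. Each trial with index $i$ changes at least $c_2At\sqrt T$ proposals on orders with $a_j\in\mathcal A_i$, where $c_2=\frac12\delta_0\min_i\mathbb P\{a_1\in\mathcal A_i\}$.

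The seller can check these conditions at time $n$. On $\{\zeta\le t\}$, all these runs coincide with level-$t$ runs. In a level-$t$ run, given the earlier stages, the count in condition 3 is a sum of independent indicators with mean at least $2c_2At\sqrt T$. Chebyshev's inequality and (14) give

$$\mathbb P\{t\text{ is not good}\}\le C\exp(-ct^2)+\frac C{t\sqrt T}.\tag{16}$$

If no level is good, keep $y$. Otherwise let $t$ be the smallest good level. By (10), $\|GX\|_1\le C_2t\sqrt T$, where $C_2$ depends on neither $A$ nor $\eta$.

Fix $A$ so that $c_2A-2\ge2C_2$. By conditions 2 and 3, each trial with index $i$ then changes at least $2\|GX\|_1$ *labels* on orders with $a_j\in\mathcal A_i$. By (8) and (13), every order whose label changes in a trial satisfies

$$|\Delta_j|\le\min\{h,Ct/\sqrt T\}.\tag{17}$$

**Single changes.** Consider the trial $y'$ with index $i$ and the plus sign. Monotonicity of (4) gives $y'\le y$. List the orders on which they differ in increasing order of $\Delta_j-3h\psi_i(a_j)$. Ties have probability zero.

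Withdrawing approval from an initial segment of this list produces, for some $v$, the labeling

$$\max\Big\{y'_j,\ \min\big\{y_j,\ \mathbf 1\{\Delta_j-3h\psi_i(a_j)>v\}\big\}\Big\}.$$

It is consistent, because $r-a^Tp^*-3h\psi_i(a)$ is nondecreasing for $\succeq$. By (17), listed orders with $\psi_i=1$ precede those with $\psi_i=0$. Hence the first $\lfloor2\|GX\|_1\rfloor$ entries all have $a_j\in\mathcal B_i$.

For the minus sign, list the changed orders in decreasing order of $\Delta_j+3h\psi_i(a_j)$. By the symmetric argument, approving an initial segment preserves consistency, and the first $\lfloor2\|GX\|_1\rfloor$ entries have $a_j\in\mathcal B_i$.

For each $i$, keep an integer position $q_i$, initially zero. A negative position withdraws approval from the first $|q_i|$ orders of the first list. A positive position approves the first $q_i$ orders of the second list.

Any positions with $|q_i|\le2\|GX\|_1$ can be used together. Indeed, two comparable orders satisfying (17) have consumptions within $2h/\underline p$ of each other, so they cannot lie in different balls. Each comparable pair is therefore affected by at most one index $i$, and its labels remain consistent.

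Let $\tilde X$ be the current excess. While some $|(G\tilde X)_i|\ge1$, move $q_i$ one step in the direction opposite to the sign of that coordinate. The step adds or removes one order with $a_j\in\mathcal B_i$, so it lowers $\|G\tilde X\|_1$ by at least $1/2$. The procedure ends within $2\|GX\|_1$ steps, with consistent labels and $\|\tilde X\|\le C$. This defines Step 3 of Algorithm 1.

**Regret.** By (17), a revision at level $t$ adds at most $Ct^2$ to the sum in (11). The lowest level is below $2\eta$. Any other level $t$ is used only if $t/2$ is not good. By (16), the expected addition is at most

$$C+C\sum_{\text{levels }t}\Big(t^2\exp(-ct^2)+\frac t{\sqrt T}\Big)\le C.$$

If there is no revision, then $\bar t$ is not good. By (15) and (16), the final excess satisfies

$$\mathbb E\|\tilde X\|\le C+C\bar t\sqrt T\,\mathbb P\{\bar t\text{ is not good}\}+\mathbb E\Xi\le C+C\sqrt T\exp(-c\bar t^{\,2}).$$

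Finally, $T=\kappa\rho^2$, $\kappa\ge1$ and $\bar t^{\,2}=\eta^2\min\{T,\kappa^\gamma\}$. The last bound is therefore at most $C+C\rho\exp(-c\kappa^\gamma)$. Inequalities (2) and (11) complete the proof of Theorem 2. ∎

## 5 Conclusion

Consistency limits how fast a seller can respond to demand noise. The resulting regret is polynomial in the comparison window, with an exponent set by the dimension of resource consumption. Batching removes this cost once the batch size exceeds the square of the cost by an explicit logarithmic factor.

Three questions remain. We do not identify the constant in the exponential decay. Proposition 2 has no matching upper bound here, and we do not know how long the first batch must be delayed to recover Theorem 2 for an unknown distribution. We also do not know whether $\log^2n$ is optimal for one-sided consistency.

## Appendix: Proofs

### A.1 Proof of Lemma 2

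(a) Represent an order by $(J,r,\xi)$, drawing $r$ from its conditional law given $a=g_J(\xi)$, and reweight by $d\nu/d\mu$. This gives a bounded density on $I$ boxes of dimension $k+1$. After reversing the $\xi$ coordinates, preimages of up-sets are coordinatewise increasing sets.

Divide each box into $L^{k+1}$ congruent half-open cells. Say that a set *cuts* a cell if it contains some but not all of the cell. An increasing set cuts at most one cell on each diagonal in direction $(1,\dots,1)$. There are at most $(k+1)L^k$ diagonals per box. Hence the cells cut by $U$ or $V$ have total mass at most $C/L$.

The cells inside an increasing set form an increasing subset of the grid, and so do the cells that meet it. Each of the $IL^{k-1}$ parallel two-dimensional slices has at most $\binom{2L}L\le4^L$ increasing subsets. The union of the cells wholly inside $V\setminus U$ is a difference of two increasing grid sets. It therefore belongs to a fixed family of at most $16^{IL^k}$ sets.

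A fixed set of mass $v$ misses the sample with probability at most $\exp(-Nv)$. By a union bound and integration, the heaviest member of the family that misses the sample has expected mass at most $(IL^k\log16+1)/N$. Take $L=\lceil N^{1/(k+1)}\rceil$.

(b) For each product, $V\setminus U$ is an interval of rewards containing no sample point. Place the $I$ reward ranges end to end and apply the probability integral transform. Each such interval then lies within a spacing of $N$ uniform points. The largest spacing has mean $(N+1)^{-1}\sum_{i=1}^{N+1}1/i$, which gives the first bound.

If $U$ or $V$ is fixed, each interval has a fixed endpoint. Its mass exceeds $v$ with probability at most $(1-v)^N$. Integrating and summing over products gives $I/(N+1)$. ∎

### A.2 Proof of Lemma 3

Let $v_j=\Delta_j-\theta_j(a_j)$, and let $\mathbb E_{j-1}$ denote expectation given the orders before $j$. We count overruled orders with $y_j=1$ and $v_j\le0$. Those with $y_j=0$ and $v_j>0$ are treated in the same way, with signs and $\succeq$ reversed.

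Give these orders the weights

$$\chi_j=\exp(-v_j/\sigma_j)\,\mathbf 1\{y_j=1,\ v_j\le0\}.$$

The weights are bounded random variables, and their sum is at least the count we need.

If $\chi_j>0$, some $i$ among the previous $w$ orders has $y_i=1$ and $z_j\succeq z_i$. The hypotheses give

$$v_j\ge v_i-\sigma_j+\delta_{ij},\qquad\delta_{ij}=r_j-r_i+\tfrac12\underline p\,\|a_i-a_j\|_1\ge0.$$

In particular, $v_i\le\sigma_j$. If $v_i\le0$, then $\exp(-v_i/\sigma_j)\le\chi_i$, because $\sigma_i\le\sigma_j$. Thus, for $l\in\{1,2\}$,

$$\chi_j^l\le C\sum_{j-w\le i<j}\big(\chi_i^l+\mathbf 1\{0<v_i\le\sigma_j\}\big)\exp(-\delta_{ij}/\sigma_j)\,\mathbf 1\{z_j\succeq z_i\}.$$

Integrating first over $r_j$ and then using Assumption 3(b), we obtain

$$\mathbb E_{j-1}\big[\exp(-\delta_{ij}/\sigma_j)\mathbf 1\{z_j\succeq z_i\}\big]\le\beta\sigma_j\,\mathbb E_{j-1}\exp\Big(-\frac{\underline p\,\|a_i-a_j\|_1}{2\sigma_j}\Big)\le C\sigma_j^{k+1}.$$

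Let $C_3$ be the product of the constants in the last two displays, and set $c_0=1/(2C_3)$. Summing over $j$ gives

$$\sum_j\mathbb E_{j-1}\chi_j^l\le\frac12\sum_i\chi_i^l+\sum_iY_i,\qquad Y_i=C_3\sum_{i<j\le\min\{i+w,n\}}\sigma_j^{k+1}\mathbf 1\{0<v_i\le\sigma_j\}.\tag{18}$$

Each $Y_i$ lies in $[0,1/2]$ and is determined by the first $i$ orders. The density bound gives

$$\sum_i\mathbb E_{i-1}Y_i\le\Lambda_0:=C_3\beta w\sum_j\sigma_j^{k+2}.$$

Taking expectations in (18) with $l=2$ yields $\sum_j\mathbb E\chi_j^2\le2\Lambda_0$.

Define the martingale sums

$$M_1=\sum_j(\chi_j-\mathbb E_{j-1}\chi_j),\qquad M_2=\sum_i(Y_i-\mathbb E_{i-1}Y_i).$$

Then $\mathbb EM_1^2\le2\Lambda_0$ and $\mathbb EM_2^2\le\Lambda_0$. Inequality (18) with $l=1$ gives

$$\sum_j\chi_j\le2\Lambda_0+2M_1+2M_2.$$

Adding the symmetric bound and choosing $C_0$ large proves the lemma. ∎

### A.3 Proof of Proposition 1

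Let $L$ be a large constant. Use the stages of Section 3.2 with $T=\lceil L^6\log n\rceil$. We may assume $T\le n$, since otherwise $n$ is bounded and a fixed price suffices. Put

$$\omega_s=L^2\sqrt{\frac{\log n}{2^sT}}\le\frac1L,\qquad\bar\omega=\frac1n\sum_s\ell_s\omega_s,\qquad d^{(s)}=d_0+(\omega_s-\bar\omega)He-\frac{u_s}{\ell_s}.$$

In stage $s$, use the labels $y_j=\mathbf 1\{\Delta_j(p^*(d^{(s)}))>0\}$. Here $u_S=0$ and

$$Z_s=\sum_{j\text{ in stage }s}a_jy_j-\ell_sd^{(s)},\qquad u_{s-1}=Z_s\mathbf 1\big\{\|Z_s\|\le L\sqrt{2^sT\log n}\big\}.$$

Then $\|u_s\|/\ell_s\le2\omega_s/L$ and $\|d^{(s)}-d_0\|\le C/L$. The derivative of $p^*(\cdot)$ is continuous and equals $-H^{-1}$ at $d_0$. Hence, uniformly as $L\to\infty$,

$$p^*(d^{(s)})-p^*(d^{(s+1)})=-\omega_s\big[(1-2^{-1/2})e+o(1)\big].$$

For large $L$, every price therefore decreases over time. This gives (3) for all $i<j$. Replacing $He$ by $-He$ makes every price increase, which gives (3) for all $i>j$.

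By Hoeffding's inequality, for large $L$ some $Z_s$ is truncated with probability at most $C/n$. Otherwise $X=Z_0$. Since always $\|X\|\le Cn$, we get $\mathbb E\|X\|\le C\sqrt T$.

By the density bound and Jensen's inequality, the first term of (2) is at most

$$C\sum_s\ell_s(\omega_s^2+\bar\omega^2)\le C\sum_s\ell_s\omega_s^2\le C\log^2n.$$

The proposition follows from (2). ∎

### A.4 Proof of Proposition 2

Let $N_0$ be a large constant and $\delta=1/(4\sqrt{N_0})$. In the first instance, rewards are uniform on $[0,1]$. In the second, their density is $1+\delta$ on $[0,1/2)$ and $1-\delta$ on $[1/2,1]$.

The two prices $p^*$ are the medians, and they differ by at least $\delta/3$. By Pinsker's inequality, the laws of the first $N_0$ rewards are within $1/4$ in total variation. For large $N_0$, under either law, these rewards leave no gap longer than $\delta/12$ in $[0,1]$ with probability at least $7/8$.

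We may assume $w\ge2N_0$ and $n\ge4N_0$, since otherwise the bound is trivial. Every order $j\le n/2$ fits. Among the first $N_0$ orders, (3) therefore puts all accepted rewards above all rejected ones.

Let $\hat p$ be the smallest of these accepted rewards, or 1 if there is none. The total variation bound implies that $\mathbb P\{|\hat p-p^*|\ge\delta/6\}\ge3/8$ in one of the two instances. In that instance, with probability at least $1/4$, one of the first $N_0$ orders is either accepted with $\Delta_j\le-\delta/12$ or rejected with $\Delta_j\ge\delta/12$.

Condition on such a history. Take the first $N_0$ orders as block 0, and define $N$, $U_s$ and $V_s$ as in Section 4.1. Either $U_0$ or the complement of $V_0$ contains an interval of mass at least $\delta/48$ on which the forced decision adds at least $\delta/24$ to $\mathcal L$.

Let $T=\lfloor\delta\min\{n,w^2\}/384\rfloor$, so that $N_0+T\le n/2$. By Lemma 2(b), during the next $T$ periods that forced region loses expected mass at most

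$$\frac T{N(N+1)}\le\frac{4T}{w^2}\le\frac\delta{96}.$$

Each of these $T$ orders therefore adds at least $(\delta/24)(\delta/96)$ to the conditional mean of $\mathcal L$. Inequality (1) completes the proof. ∎
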